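# On the Error Exponents of Weight Matrix and Free Energy Predictions in Motif Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the binding sites of a transcription factor is a classification problem on a finite set of sequences. The main theorem of Zhou (2010) asserts that, for any asymptotically normal estimate of the decision function, the expected incremental error rate decays with exponent $\alpha/2$, where $\alpha$ is the smallest ratio of squared margin to asymptotic variance. This theorem cannot be proved at its stated strength, because it is false. We give an example in which it fails for both the weight matrix (WM) and the free energy (FE) procedures and ranks them in the wrong order. We then give a short, self-contained proof of a corrected theorem, with a Kullback–Leibler divergence as the exponent, which covers every case in which Zhou applies the original. In these cases the exponent is $\alpha/2+O(\alpha^{3/2})$, so the original formula survives as an approximation for small margins.

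**Key words:** asymptotic efficiency, error exponent, large deviations, logistic regression, naive Bayes.

## 1. Introduction

The DNA sites bound by a transcription factor resemble one another, and this resemblance can be used to recognize new sites. Write $\mathcal I=\{1,\dots,J\}$, $J=4$, for the nucleotides. The training data are $n$ independent copies of $(Y,X)$, where $X\in\mathcal I^w$ is a sequence and $Y\in\{0,1\}$ records whether it is bound. The best prediction follows the sign of the log-odds $h(x)$. An estimate $\hat h$ makes additional errors, whose expected rate we denote by $E_n(\hat h)$.

Zhou (2010) compared the weight matrix (WM) and the free energy (FE) estimates through the decay of $E_n$. Theorem 1 of that paper assumes that

$$\sqrt n\,\{\hat h(x)-h(x)\}\xrightarrow{L}\mathcal N(0,V(x))\quad\text{for every }x, \tag{1}$$

and concludes that

$$\frac1n\log E_n(\hat h)\to-\frac{\alpha(\hat h)}2,\qquad \alpha(\hat h)=\min_{h(x)\ne0}\frac{h^2(x)}{V(x)}. \tag{2}$$

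A ratio with $V(x)=0$ is read as $+\infty$. The derivation, in Zhou's equation (18), substitutes the normal limit for the law of $\hat h(x)$ at a distance of order $\sqrt n$ standard deviations from its center. Convergence in law does not justify that substitution, and we know of no earlier correction.

Two lines of earlier work bear on the question. The first concerns classification by cell counts, for which exponential decay of the excess error is known (Glick, 1973; Haberman, 2006). The second concerns large deviations of estimators. There the rate is governed by Kullback–Leibler information, and the variance enters only for small deviations (Bahadur, 1960; Kester and Kallenberg, 1986; Gao and Zhao, 2011). Glynn and Juneja (2004) replaced Gaussian rates by exact ones in ordinal optimization. The closest work in method is Tan et al. (2011), who obtained an exponent for learning Markov trees from the theorem of Sanov (1957) and approximated it by a signal-to-noise ratio.

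In this article we show that (1) does not imply (2), and we prove a replacement. The proof of the replacement is the classical argument for Sanov's theorem on a finite set (see Cover and Thomas, 2006, Chapter 11), written out in full. Our contributions are the counterexample, the verification that the argument applies to both procedures, and a bound on the error in (2). Section 2 sets up the models. Section 3 contains the counterexample and the corrected theorem, and Section 4 evaluates the exponents in the example. Section 5 discusses the consequences, and two calculations are left to the Appendices.

## 2. Models

Let $\mathcal P$ be the set of distributions on $\Omega=\{0,1\}\times\mathcal I^w$, and let $\mathcal P^+$ consist of the strictly positive ones. As in Zhou (2010), the true distribution $P$ belongs to $\mathcal P^+$. Put

$$q_y=P(Y=y),\qquad h(x)=\log\frac{P(1,x)}{P(0,x)},\qquad c(x)=|P(1,x)-P(0,x)|.$$

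We assume that $\mathcal X=\{x:h(x)\ne0\}$ is nonempty. The expected incremental error rate, as defined in Zhou's equation (17), is

$$E_n(\hat h)=\sum_{x\in\mathcal X}c(x)\Pr\{h(x)\hat h(x)<0\}. \tag{3}$$

The weights in this sum are positive and add up to at most one.

The empirical distribution of the sample is $P_n$. The divergence $D(Q\|P)=\sum_\Omega Q\log(Q/P)$ is continuous and convex in $Q\in\mathcal P$, and is positive unless $Q=P$. Its value for two Bernoulli laws is written $d(u\|v)$.

### 2.1. The weight matrix model

In the weight matrix model (WMM), $P(x\mid Y=1)=\prod_i\theta_{ix_i}$. The prior $q_1$ is known. So is the background law $P(x\mid Y=0)$, which is either i.i.d. with letter probabilities $\theta_0$ or Markov. The WM procedure is $\hat h^m(x)=H^m(P_n,x)$, where

$$H^m(Q,x)=\log\frac{q_1\prod_{i=1}^wQ(X_i=x_i\mid Y=1)}{q_0P(x\mid Y=0)}.$$

When $Q(Y=1)=0$, we set each factor of the product to $1/J$. Under the WMM, the delta method gives (1) with

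$$V(x)=\frac1{q_1}\sum_{i=1}^w\frac{1-\theta_{ix_i}}{\theta_{ix_i}}.$$

### 2.2. The free energy model

Fix a reference sequence $(s_1,\dots,s_w)$, and let $C_x$ be the vector of indicators $\mathbf 1(x_i=j)$, $j\ne s_i$. For a known constant $\tilde\beta_0$, define

$$h_b(x)=\tilde\beta_0+C_x^tb,\qquad p_b(y\mid x)=\frac{e^{yh_b(x)}}{1+e^{h_b(x)}},\qquad \ell_Q(b)=\sum_{y,x}Q(y,x)\log p_b(y\mid x).$$

In the free energy model (FEM), $X$ follows an i.i.d. or Markov background and $h=h_b$ for some $b$. The FE procedure is $\hat h^f(x)=H^f(P_n,x)$, where $H^f(Q,\cdot)=h_b$ at the maximizer $b$ of $\ell_Q$.

With empty cells, the maximizer may fail to exist or to be unique. In that case we take $H^f(Q,\cdot)$ to be any pointwise limit in $[-\infty,\infty]$ of functions $h_{b_k}$ with $\ell_Q(b_k)\to\sup\ell_Q$. The choice will not affect the exponent.

The vectors $C_x$ include all the unit vectors. Hence, for $Q\in\mathcal P^+$, the function $\ell_Q$ has a negative definite Hessian and tends to $-\infty$ at infinity. Its maximizer is then unique, and is smooth in $Q$ by the implicit function theorem. If $h=h_b$, the gradient of $\ell_P$ vanishes at $b$, and the delta method gives (1) with $V(x)=C_x^t\{-\nabla^2\ell_P(b)\}^{-1}C_x$.

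### 2.3. Comparison

The two procedures share a structure. Call a decision $\hat h(x)=H(P_n,x)$, with values in $[-\infty,\infty]$, *regular* if for every $x$:

- **(R1)** $H(\cdot,x)$ is finite and continuous on $\mathcal P^+$;
- **(R2)** for every $Q\in\mathcal P$ there are $Q_k\in\mathcal P^+$ with $Q_k\to Q$ and $H(Q_k,x)\to H(Q,x)$.

Both procedures satisfy (R1). For the WM procedure, (R2) holds with $Q_k=(1-1/k)Q+U/k$, where $U$ is uniform on $\Omega$. For the FE procedure, (R2) is verified in Appendix A.

Zhou (2010, Sections 3.1–3.4) applies (2) in the following cases, with $\tilde\beta_0$ fixed at its true value:

- the WM procedure under the WMM, with either background;
- the FE procedure under the WMM with i.i.d. background;
- the FE procedure under the FEM, with either background.

In each of them $H(P,\cdot)=h$. We call them the *consistent cases*.

## 3. Theoretical results

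Assumption (1) alone does not even imply exponential decay. Take any $\hat h$ satisfying (1) and any $x_0\in\mathcal X$. Replace $\hat h$ by the constant $-\operatorname{sign}h(x_0)$ whenever the first $\lceil\sqrt n\rceil$ labels are all zero. The probability of this event tends to zero, so (1) and $\alpha>0$ are unchanged. However,

$$c(x_0)\,q_0^{\lceil\sqrt n\rceil}\le E_n\le1,$$

and the limit in (2) is now zero. We next show that (2) also fails for the unmodified procedures.

### 3.1. Failure of the normal approximation

Consider the WMM with

$$w=1,\qquad q_1=\tfrac15,\qquad \theta_1=\tfrac14(1,1,1,1),\qquad \theta_0=\tfrac1{64}(1,21,21,21), \tag{4}$$

and use the letter 1 as the reference sequence. Here $P(1,\cdot)=(4,4,4,4)/80$ and $P(0,\cdot)=(1,21,21,21)/80$. Thus $h(1)=\log4$, and $h(j)=-\log(21/4)$ for $j>1$. Let $N_{yj}$ be the cell counts and $N=\sum_jN_{1j}$.

For the WM procedure, $V(j)=15$ for all $j$, so that $\alpha(\hat h^m)/2=(\log4)^2/30$. Moreover, $\hat h^m(1)=\log(16N_{11}/N)$. Prescribe the first 21 observations so that they occupy all eight cells and contain 17 binding sites, exactly one of which is the letter 1. If no later observation equals $(1,1)$, then $\hat h^m(1)\le\log(16/17)<0$. Therefore, for some $\kappa>0$ and all $n\ge21$,

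$$E_n(\hat h^m)\ge\kappa\,(19/20)^n.$$

For the FE procedure, $\hat h^f(1)=h(1)$. For $j>1$ we have $\hat h^f(j)=\log(N_{1j}/N_{0j})$ unless both counts vanish. Hence $V(j)=80/4+80/21=500/21$ and $\alpha(\hat h^f)/2=21\{\log(21/4)\}^2/1000$. An error at $j$ requires $N_{1j}\ge N_{0j}$, so Markov's inequality gives

$$E_n(\hat h^f)\le\max_{j>1}\mathbb E\,2^{N_{1j}-N_{0j}}=\Big(1+\frac4{80}-\frac{21}{160}\Big)^n=\Big(\frac{147}{160}\Big)^n.$$

Since $\log(20/19)<0.052$ and $\log(160/147)>0.084$, we have proved the following.

**Proposition 1.** *Under model (4), both procedures satisfy (1), with $\alpha(\hat h^m)/2=0.0640\ldots$ and $\alpha(\hat h^f)/2=0.0577\ldots$. However,*

$$\liminf_{n\to\infty}\frac1n\log E_n(\hat h^m)>-0.052,\qquad \limsup_{n\to\infty}\frac1n\log E_n(\hat h^f)<-0.084.$$

*Thus (2) fails for both, and the procedure with the larger $\alpha$ has the more slowly decaying error.*

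What (1) does imply is a statement with two successive limits. For $t>0$, let $\hat h_t=h+\sqrt{n/t}\,(\hat h-h)$, which rescales the estimation error to its size at sample size $t$. With $t$ fixed, (1) and (3) give

$$\lim_{n\to\infty}E_n(\hat h_t)=\sum_{x\in\mathcal X}c(x)\,\Phi\Big(-\sqrt{t\,h^2(x)/V(x)}\Big), \tag{5}$$

where $\Phi$ is the standard normal distribution function. For $z\ge0$,

$$(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\Phi(-z)\le e^{-z^2/2}.$$

Applying these bounds to the finite sum (5) yields:

**Proposition 2.** *Under (1), $\displaystyle\lim_{t\to\infty}\lim_{n\to\infty}t^{-1}\log E_n(\hat h_t)=-\alpha(\hat h)/2$.*

Claim (2) is the same assertion along the diagonal $t=n$. It does hold when the laws in (1) are exactly $\mathcal N(0,V(x))$ for every $n$, because (5) then needs no limit.

### 3.2. The exact exponent

Let $\hat h=H(P_n,\cdot)$ be regular. Define

$$\mathcal W=\{Q\in\mathcal P:\ h(x)H(Q,x)<0\text{ for some }x\in\mathcal X\},\qquad \gamma(\hat h)=\inf_{Q\in\mathcal W\cap\mathcal P^+}D(Q\|P),$$

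with $\inf\emptyset=\infty$. By (R2) and the continuity of $D$, the infimum over all of $\mathcal W$ is also $\gamma$. By (3),

$$\Big\{\min_{x\in\mathcal X}c(x)\Big\}\Pr(P_n\in\mathcal W)\le E_n(\hat h)\le\Pr(P_n\in\mathcal W). \tag{6}$$

Both bounds on this probability come from one identity. If an ordered sample $z\in\Omega^n$ has empirical distribution $S$, and $Q$ is positive wherever $S$ is, then

$$P^n(z)=Q^n(z)\exp\Big\{-n\sum_\Omega S\log(Q/P)\Big\}, \tag{7}$$

where $P^n$ and $Q^n$ are product measures.

For the upper bound, take $Q=S$ in (7) and sum over the samples with $P_n=S$. This gives $\Pr(P_n=S)\le e^{-nD(S\|P)}$. Since $P_n$ has at most $(n+1)^{|\Omega|}$ possible values,

$$\Pr(P_n\in\mathcal W)\le(n+1)^{|\Omega|}e^{-n\gamma}.$$

For the lower bound, suppose that $\gamma<\infty$ and let $\rho>\gamma$. Choose $Q\in\mathcal W\cap\mathcal P^+$ with $D(Q\|P)<\rho$. By (R1), $Q$ has a neighborhood $G\subset\mathcal W$ in which every $S$ satisfies $\sum S\log(Q/P)<\rho$. Summing (7) over the samples with $P_n\in G$ gives

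$$\Pr(P_n\in\mathcal W)\ge e^{-n\rho}\,Q^n(P_n\in G).$$

The last factor tends to one by the law of large numbers. Letting $\rho\downarrow\gamma$ and using (6) completes the proof of the corrected theorem.

**Theorem 3.** *For every regular decision $\hat h$,*

$$\frac1n\log E_n(\hat h)\to-\gamma(\hat h)\quad\text{as }n\to\infty,$$

*and $E_n(\hat h)\le(n+1)^{|\Omega|}e^{-n\gamma(\hat h)}$ for every $n$.*

If $H(P,\cdot)=h$, then (R1) shows that a neighborhood of $P$ is disjoint from $\mathcal W$. Hence $\gamma>0$, and the error decays exponentially in all the consistent cases.

### 3.3. Exponents under WMM and FEM

For the WM procedure under the WMM, the minimization that defines $\gamma$ reduces to $w$ variables for each $x$. Given $x$ and $Q\in\mathcal P^+$, put $v=Q(Y=1)$ and $u_i=Q(X_i=x_i\mid Y=1)$. Then

$$H^m(Q,x)=h(x)+\sum_i\log(u_i/\theta_{ix_i}).$$

Form $Q^*$ from the true model by changing $q_1$ to $v$ and each $\theta_{ix_i}$ to $u_i$, and rescaling the other entries of row $i$ proportionally. The function $\log(Q^*/P)$ is affine in $Y$ and the variables $Y\mathbf 1(X_i=x_i)$, whose means under $Q$ and $Q^*$ agree. Therefore

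$$D(Q\|P)=D(Q\|Q^*)+d(v\|q_1)+v\sum_id(u_i\|\theta_{ix_i}),$$

and $Q=Q^*$ is optimal for the given $v$ and $u$.

Let $K$ be the infimum of $\sum_id(u_i\|\theta_{ix_i})$ over those $x\in\mathcal X$ and $u\in(0,1)^w$ for which

$$h(x)\Big\{h(x)+\sum_i\log(u_i/\theta_{ix_i})\Big\}<0.$$

If there are no such pairs, then $\gamma(\hat h^m)=\infty$. Otherwise, minimizing over $v$ gives

$$\gamma(\hat h^m)=\min_{0<v<1}\{d(v\|q_1)+vK\}=-\log(q_0+q_1e^{-K}). \tag{8}$$

For either procedure, $\alpha/2$ is what results from replacing $H$ by its linear approximation at $P$ and $D$ by its quadratic approximation. The error of this replacement can be bounded.

**Proposition 4.** *Fix one of the consistent cases, a width $w$, and a compact set of model parameters for which $P\in\mathcal P^+$. There is a constant $L>0$ such that, throughout this set,*

$$\big|\sqrt{2\gamma}-\sqrt\alpha\,\big|\le8L\alpha\qquad\text{whenever }L\sqrt\alpha<1/4.$$

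*In particular, $\gamma=\alpha/2+O(\alpha^{3/2})$ uniformly as $\alpha\to0$.*

The proof is in Appendix B.

Without restrictions on the parameters, the approximation can be arbitrarily poor at every width. Take the WMM with $\theta_{ij}=1/4$ for $i\ge1$, with $q_1/q_0=\sqrt\epsilon$, and with an i.i.d. background that gives probability $\epsilon$ to the letter 1 and $(1-\epsilon)/3$ to each other letter. If $x$ contains the letter 1 exactly $k$ times, then $h(x)=(k-\frac12)\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Since $V(x)=3w/q_1$, it follows that $\alpha(\hat h^m)/q_1\to\infty$.

On the other hand, with probability $(1-q_1/4)^n-q_0^n$ the sample contains binding sites but none begins with the letter 1. For small $\epsilon$, the sequence $(1,\dots,1)$ is then misclassified. Hence $\gamma(\hat h^m)\le-\log(1-q_1/4)\le q_1/3$, and $\alpha/\gamma\to\infty$.

### 3.4. Biased decisions

The second theorem of Zhou (2010), which excludes ties as we do below, is correct and needs no normal limit. If $\hat h(x)$ converges in probability to a nonzero constant, then it has the sign of that constant with probability tending to one. Taking limits term by term in (3) gives:

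**Theorem 5.** *Suppose that $\hat h(x)\to h(x)+\mu(x)\ne0$ in probability for every $x\in\mathcal X$. Then*

$$E_n(\hat h)\to\sum_{x:\ h(x)\{h(x)+\mu(x)\}<0}c(x).$$

Zhou's hypothesis, asymptotic normality of $\sqrt n\{\hat h(x)-h(x)-\mu(x)\}$, implies this convergence in probability.

## 4. Numerical study

Both exponents have closed forms under model (4). The WM procedure can err only at the letter 1, because $\hat h^m(j)\le\log(16/21)<0$ for $j>1$. The error condition at the letter 1 is $u_1<1/16$, so (8) applies with $K=d(\frac1{16}\|\frac14)$.

For the FE procedure, the error condition at $j>1$ is $Q(1,j)>Q(0,j)$. Form $Q^*$ from $P$ by replacing both $P(1,j)$ and $P(0,j)$ with their geometric mean, and dividing by the resulting total mass $Z=1-(\sqrt{21}-2)^2/80$. Then

$$D(Q\|P)=D(Q\|Q^*)-\log Z+\tfrac12|h(j)|\{Q(1,j)-Q(0,j)\}.$$

Since $Q^*$ lies on the boundary of the error region, $\gamma(\hat h^f)=-\log Z$. Differences of square roots of this kind also govern the bound of Glick (1973). Table 1 lists the values.

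**Table 1.** Claimed and exact exponents under model (4)

| | WM | FE | FE/WM |
|---|---|---|---|
| Claimed, $\alpha/2$ | 0.0641 | 0.0577 | 0.90 |
| Exact, $\gamma$ | 0.0233 | 0.0871 | 3.73 |

Both rows follow Zhou's convention that $\tilde\beta_0$ is known, which gives the FE procedure the true value of $h$ at the reference sequence. The table therefore tests formula (2), and is not evidence that the FE procedure is better in general.

## 5. Discussion

Asymptotic normality determines the iterated limit in Proposition 2, but it does not determine the decay of the incremental error rate. Some further assumption is unavoidable. Regularity is one that both procedures satisfy, and under it the exponent follows from the single identity (7).

Zhou's conclusion that the error decays exponentially in the consistent cases stands, as does the general limit theorem for biased decisions. The exponents in Zhou's equations (21) and (28) should be replaced by $\gamma$, and the asymptotic relative efficiency of two procedures by the ratio of their values of $\gamma$. By Proposition 4, a ratio of values of $\alpha$ approximates this ratio when $L\sqrt\alpha$ is small for both procedures. We have not recomputed the efficiencies reported for 200 transcription factors in Zhou (2010), and make no claim about how much they would change.

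## Appendices

### Appendix A: Verification of (R2) for the FE procedure

Let $b_k$ be the sequence that defines $H^f(Q,\cdot)$, and let $p=\lim p_{b_k}$. Write $Q(x)$ for the marginal probability of $x$. Then

$$\nabla\ell_Q(b)=\sum_xC_x\{Q(1,x)-Q(x)p_b(1\mid x)\}.$$

The Hessian of $\ell_Q$ is bounded in norm by some $M>0$. A step of $\nabla\ell_Q(b)/M$ therefore increases $\ell_Q$ by at least $|\nabla\ell_Q(b)|^2/(2M)$. Since $\ell_Q(b_k)\to\sup\ell_Q\le0$, it follows that $\nabla\ell_Q(b_k)\to0$. Consequently, the residual $r(y,x)=Q(y,x)-Q(x)p(y\mid x)$ satisfies

$$r(0,x)+r(1,x)=0,\qquad\sum_xC_x\,r(1,x)=0. \tag{9}$$

For $\epsilon>0$, put

$$Q_{k,\epsilon}(y,x)=\frac{r(y,x)+\{Q(x)+\epsilon\}\,p_{b_k}(y\mid x)}{1+\epsilon J^w}.$$

If $p(y\mid x)>0$, the numerator tends to $Q(y,x)+\epsilon p(y\mid x)>0$ as $k\to\infty$. If $p(y\mid x)=0$, then $r(y,x)\ge0$ and the numerator is positive for every $k$. By (9), the entries sum to one, so $Q_{k,\epsilon}\in\mathcal P^+$ for all large $k$.

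Again by (9), $\nabla\ell_{Q_{k,\epsilon}}(b_k)=0$. Hence $H^f(Q_{k,\epsilon},\cdot)=h_{b_k}$. Let $\epsilon\to0$, with $k\to\infty$ fast enough to keep $Q_{k,\epsilon}$ positive. Then $Q_{k,\epsilon}\to Q$ and $H^f(Q_{k,\epsilon},\cdot)\to H^f(Q,\cdot)$. ∎

### Appendix B: Proof of Proposition 4

Give the space $\{u\in\mathbb R^\Omega:\sum u=0\}$ the inner product $\langle u,u'\rangle=\sum uu'/P$. Let $g_x$ be the gradient of $H(\cdot,x)$ at $P$ in this inner product. The delta method gives $V(x)=\operatorname{Var}_P(g_x/P)=\|g_x\|^2$.

By the variance formulas of Section 2, $g_x\ne0$, except for the FE procedure at the reference sequence, where $H(\cdot,x)$ is constant. Also, $2D(P+u\|P)=\|u\|^2+O(\|u\|^3)$. Taylor's theorem therefore provides an $L$ such that, whenever $\|u\|\le1/L$, we have $P+u\in\mathcal P^+$ and

$$|H(P+u,x)-h(x)-\langle g_x,u\rangle|\le L\|g_x\|\,\|u\|^2\quad\text{for all }x, \tag{10}$$

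$$\big|\sqrt{2D(P+u\|P)}-\|u\|\big|\le L\|u\|^2. \tag{11}$$

One $L$ serves for the whole compact parameter set. Indeed, $H$ is jointly smooth in $Q$ and the model parameters, and the entries of $P$ and the nonzero norms $\|g_x\|$ are bounded away from zero on that set.

Let $a=\sqrt\alpha$ and assume $La<1/4$.

For the lower bound, put $r=a-La^2$. If $\|u\|\le r$ and $x\in\mathcal X$, then (10) gives

$$|H(P+u,x)-h(x)|\le\|g_x\|(r+Lr^2)\le a\|g_x\|\le|h(x)|.$$

Thus the closed ball of radius $r$ about $P$ is disjoint from $\mathcal W$. By convexity, $D(\cdot\|P)$ is nondecreasing along rays from $P$. Hence (11) yields

$$\sqrt{2\gamma}\ge r-Lr^2\ge a-2La^2.$$

For the upper bound, choose $x\in\mathcal X$ with $|h(x)|=a\|g_x\|$. Put $s=a+4La^2$, so that $s<2a<1/L$, and let $u=-s\operatorname{sign}\{h(x)\}\,g_x/\|g_x\|$. By (10),

$$\operatorname{sign}\{h(x)\}\,H(P+u,x)\le\|g_x\|(a-s+Ls^2)<0.$$

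Therefore $P+u\in\mathcal W$, and (11) gives $\sqrt{2\gamma}\le s+Ls^2\le a+8La^2$. ∎

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Gao, F. and Zhao, X. (2011). Delta method in large deviations and moderate deviations for estimators. *Annals of Statistics* 39, 1211–1240.

Glick, N. (1973). Sample-based multinomial classification. *Biometrics* 29, 241–256.

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

Haberman, S. J. (2006). Bias in estimation of misclassification rates. *Psychometrika* 71, 387–394.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Annals of Statistics* 14, 648–664.

Sanov, I. N. (1957). On the probability of large deviations of random magnitudes. *Matematicheskii Sbornik* 42, 11–44.

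Tan, V. Y. F., Anandkumar, A., Tong, L. and Willsky, A. S. (2011). A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Transactions on Information Theory* 57, 1714–1735.

Zhou, Q. (2010). On weight matrix and free energy models for sequence motif detection. *Journal of Computational Biology* 17. Theorem and equation numbers refer to arXiv:1001.0341.
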